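# A short proof of the sharp transient growth bound for accelerated first-order methods

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the transient growth theorem of Samuelson, Mohammadi, and Jovanović for the heavy-ball and Nesterov methods with constant parameters on strongly convex quadratic problems. We write the error dynamics as a cascade of two first-order recursions whose matrices have norms at most the convergence rate $\rho$. One induction then yields the bound, which is attained for the rate-optimal parameters. No formula for the state-transition matrix is needed, and distinct, repeated, and complex eigenvalues are treated together. For the rate-optimal parameters with $\rho\ge 1/\mathrm e$, we also recover the bounds on the peak time, viewed as a real variable, and tighten those on the peak value. The integer peak time is found exactly.**

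***Index Terms*— Acceleration, cascade systems, heavy-ball method, Nesterov's method, quadratic optimization, transient growth.**

## I. Introduction

Momentum improves the convergence rate of gradient descent, but it can also carry the iterates far from the minimizer before they converge. The size of this excursion matters whenever an algorithm is stopped early. For strongly convex quadratic problems, Samuelson, Mohammadi, and Jovanović [1, Theorem 1] bounded the worst-case amplification of the initial error at every iteration and showed that the bound is exact for the rate-optimal parameters. They deduced that, for these parameters, the time and height of the peak grow as the square root of the condition number [1, Theorem 2].

The proof in [1], which is retained in the extended version [2], first splits the dynamics into $2\times2$ blocks. It computes the powers of each block, separately for distinct and repeated eigenvalues, expands their entries into geometric sums, and bounds these sums. Exactness relies on a spectral calculation from another paper. The peak is located using the assertion that the response has only one critical point.

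In this paper, we estimate the trajectory without solving for it. The error recursion factors into two first-order recursions, and the sharp bound follows from the triangle inequality and induction. A convexity argument supplies the spectral information needed for exactness, and the monotonicity of $t\rho^t$ on either side of its maximum locates the peak. No result from [1] or [2] is used in the proofs.

The ingredients have precedents. Factoring a difference operator is a textbook technique [3]. For a single $2\times2$ block, our cascade is the triangular form used by Hagedorn and Jarre [4], who go on to compute its powers. Explicit powers also underlie the bounds in [5]. The extremal trajectory for a double root appears in the work of Danilova, Kulakova, and Polyak [6]. Extremality of coinciding roots for scalar recurrences of any order was studied for real roots in [7] and proved for complex roots, using Schur polynomials, in [8]. The second-order case of [8, Theorem 1] gives the scalar version of inequality (7) below. Repeated poles are also extremal for the cascaded gradient methods of [9]. Our convexity argument is a form of the classical stability triangle; see [10], [11] for related arguments for momentum methods. Our contribution is the direct estimate of the vector cascade, together with the shorter and sharper analysis of the peak.

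Section II sets up the problem. Section III contains the proofs and identifies two qualifications that the peak-time statements in [1] require. Section IV summarizes the argument.

## II. Motivation and background

Let $f(x)=\frac12x^TQx+q^Tx$, where $Q=Q^T\succ0$ has eigenvalues $m=\lambda_1\le\dots\le\lambda_n=L$, and let $\kappa:=L/m$. We consider the iteration

$$
x^{t+2}=x^{t+1}+\beta(x^{t+1}-x^t)-\alpha\nabla f\big(x^{t+1}+\gamma(x^{t+1}-x^t)\big)
$$

with constant $\alpha$ and $\beta$. Polyak's heavy-ball method has $\gamma=0$ and Nesterov's method has $\gamma=\beta$. The error $z^t:=x^t-x^\star$ relative to the minimizer $x^\star$ obeys

$$
z^{t+2}=b(Q)\,z^{t+1}-d(Q)\,z^t, \tag{1}
$$

where

$$
\begin{aligned}
\text{Polyak:}\quad & b(\lambda)=1+\beta-\alpha\lambda, && d(\lambda)=\beta,\\
\text{Nesterov:}\quad & b(\lambda)=(1+\beta)(1-\alpha\lambda), && d(\lambda)=\beta(1-\alpha\lambda).
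\end{aligned}
$$

Equivalently, $z^t=\Phi(t)\psi^0$, with

$$
\Phi(t):=\begin{bmatrix}I&0\end{bmatrix}A^t,\qquad
A:=\begin{bmatrix}0&I\\-d(Q)&b(Q)\end{bmatrix},\qquad
\psi^0:=\begin{bmatrix}z^0\\z^1\end{bmatrix}.
$$

The quantity of interest is the worst-case amplification

$$
J(t):=\sigma_{\max}(\Phi(t))=\max_{\psi^0\ne0}\frac{\|z^t\|}{\|\psi^0\|},
$$

where $\|\cdot\|$ denotes the Euclidean norm on $\mathbb C^n$ or $\mathbb C^{2n}$, as well as the induced matrix norm.

The convergence rate $\rho$ is the spectral radius of $A$. A number $s$ is an eigenvalue of $A$ exactly when $s^2I-s\,b(Q)+d(Q)$ is singular. Thus, $\rho$ is the largest modulus of a root of

$$
p_\lambda(s):=s^2-b(\lambda)s+d(\lambda),\qquad \lambda\in\{\lambda_1,\dots,\lambda_n\}. \tag{2}
$$

Table I lists the rate-optimal parameters [12]; their optimality plays no role in the proofs. We take $\kappa>1$ when using the table, since $\kappa=1$ gives the trivial case $z^t=0$ for $t\ge2$.

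| Method | $\alpha$ | $\beta$ | $r$ |
|---|---|---|---|
| Polyak | $4/(\sqrt L+\sqrt m)^2$ | $(r-2)^2/r^2$ | $\sqrt\kappa+1$ |
| Nesterov | $4/(3L+m)$ | $(r-2)/(r+2)$ | $\sqrt{3\kappa+1}$ |

TABLE I: Rate-optimal parameters. For both methods we set $\rho_\star:=1-2/r$.

## III. Transient responses via factorization

### A. Cascade representation

Write $Q=V\operatorname{diag}(\lambda_i)V^T$ with $V$ orthogonal. Let $\mu_i,\nu_i\in\mathbb C$ be the roots of $p_{\lambda_i}$, in either order, and define

$$
M:=V\operatorname{diag}(\mu_i)V^T,\qquad N:=V\operatorname{diag}(\nu_i)V^T.
$$

Then $M+N=b(Q)$, $NM=d(Q)$, and $\|M\|,\|N\|\le\rho$. With $w^t:=z^{t+1}-Mz^t$, recursion (1) becomes

$$
z^{t+1}=Mz^t+w^t,\qquad w^{t+1}=Nw^t. \tag{3}
$$

This representation is all that the upper bound requires. Exactness also uses the following lemma.

*Lemma 1:* For the parameters in Table I, $\rho=\rho_\star$ and $p_m(s)=(s-\rho)^2$.

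*Proof:* The entries of the table satisfy $\alpha m=4/r^2=(1-\rho_\star)^2$ and

$$
\begin{aligned}
\text{Polyak:}\quad&\beta=\rho_\star^2, && \alpha L=(1+\rho_\star)^2,\\
\text{Nesterov:}\quad&\beta=\rho_\star/(2-\rho_\star), && 1-\alpha L=-(1-\alpha m)/3.
\end{aligned}
$$

Substitution into (2) gives

$$
p_m(s)=(s-\rho_\star)^2,\qquad
p_L(s)=\begin{cases}(s+\rho_\star)^2,&\text{Polyak},\\ (s+\rho_\star)(s-\rho_\star/3),&\text{Nesterov}.\end{cases} \tag{4}
$$

Both polynomials are positive for real $s$ with $|s|>\rho_\star$, and their constant terms are at most $\rho_\star^2$. Since $b$ and $d$ are affine, every $p_\lambda$ with $\lambda\in[m,L]$ is a convex combination of $p_m$ and $p_L$ and inherits these two properties. Its real roots therefore lie in $[-\rho_\star,\rho_\star]$, and any nonreal root satisfies $|s|^2=p_\lambda(0)\le\rho_\star^2$. The value $\rho_\star$ is attained at $\lambda=m$. ∎

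### B. Transient growth analysis

We now prove [1, Theorem 1], with the convention $0^0=1$.

*Theorem 1:* For either method with constant parameters, every $Q\succ0$, and every integer $t\ge1$,

$$
J^2(t)\le(t-1)^2\rho^{2t}+t^2\rho^{2t-2}. \tag{5}
$$

For the parameters in Table I, equality holds and $\rho=1-2/r$.

*Proof:* By (3), $\|z^{t+1}\|\le\rho\|z^t\|+\rho^t\|w^0\|$. Induction starting at $t=1$ gives

$$
\|z^t\|\le\rho^{t-1}\big(\|z^1\|+(t-1)\|w^0\|\big). \tag{6}
$$

Since $\|w^0\|\le\|z^1\|+\rho\|z^0\|$, we obtain

$$
\|z^t\|\le(t-1)\rho^t\,\|z^0\|+t\rho^{t-1}\,\|z^1\|, \tag{7}
$$

and (5) follows from the Cauchy–Schwarz inequality.

For the parameters in Table I, let $v$ be a unit vector with $Qv=mv$. By Lemma 1, $\rho$ is a double root of $p_m$. Hence

$$
z^k=\big(c_0(k-1)\rho^k+c_1k\rho^{k-1}\big)v
$$

solves (1), with $z^0=-c_0v$ and $z^1=c_1v$. The choice $c_0=(t-1)\rho^t$ and $c_1=t\rho^{t-1}$ gives $\|z^t\|/\|\psi^0\|=\sqrt{c_0^2+c_1^2}$, which is equality in (5). ∎

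*Remark 1:* The starting point of the induction is what makes the estimate sharp. Starting at $t=0$ would replace $t-1$ by $t+1$ in (7), because the given vector $z^1$ would be needlessly estimated through $z^1=Mz^0+w^0$.

### C. Time and magnitude of the peak

From here on, the parameters are those in Table I. Set $T:=-1/\log\rho$ and $a(t):=t\rho^t$. Theorem 1 states that

$$
J^2(t)=\rho^2a^2(t-1)+\rho^{-2}a^2(t). \tag{8}
$$

The proof of [1, Theorem 2] treats $t$ as a real variable. Accordingly, we use (8) to define $J$ on $[1,\infty)$.

*Theorem 2:* For the parameters in Table I and $\rho\in[1/\mathrm e,1)$, every maximizer $t_{\max}$ of $J$ over real $t\ge1$ satisfies

$$
T\le t_{\max}\le T+1. \tag{9}
$$

The maximum $J_{\max}$, whether taken over real or integer $t\ge1$, satisfies

$$
\frac{\sqrt2\,T}{\mathrm e}\le J_{\max}\le\frac{\sqrt{\rho^2+\rho^{-2}}\;T}{\mathrm e}. \tag{10}
$$

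*Proof:* We have $T\ge1$. Since $a'(t)=\rho^t(1-t/T)$, the function $a$ strictly increases on $[0,T]$ to the value $T/\mathrm e$ and strictly decreases thereafter. Both terms in (8) thus increase on $[1,T]$ and decrease on $[T+1,\infty)$, which proves (9). The inequality $0\le a\le T/\mathrm e$ gives the upper bound in (10).

For the lower bound, convexity of the exponential gives $\rho^u\ge(2-u/T)/\mathrm e$. Hence, for $t\ge1$,

$$
\sqrt2\,J(t)\ge(t-1)\rho^t+t\rho^{t-1}
\ge\frac1{\mathrm e}\left[(t-1)\Big(2-\frac tT\Big)+t\Big(2-\frac{t-1}T\Big)\right].
$$

The expression in brackets is a concave quadratic that equals $2T$ at both $t=T$ and $t=T+1$. Therefore $J\ge\sqrt2\,T/\mathrm e$ throughout $[T,T+1]$, and this interval contains a positive integer. ∎

Because $\rho<1$, (10) implies the bounds $\sqrt2\rho T/\mathrm e\le J_{\max}\le\sqrt2\,T/(\mathrm e\rho)$ of [1, Theorem 2]. The dependence on the condition number follows directly.

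*Proposition 1:* In the setting of Theorem 2, with $r$ as in Table I,

$$
\frac{r-2}2\le t_{\max}\le\frac{r+2}2,\qquad
\frac{r-2}{\sqrt2\,\mathrm e}\le J_{\max}\le\frac{r^2}{\sqrt2\,\mathrm e\,(r-2)}.
$$

Moreover, $J_{\max}=(r-1)/(\sqrt2\,\mathrm e)+O(1/r)$ as $\kappa\to\infty$. In particular, $t_{\max}$ and $J_{\max}$ are both of order $\sqrt\kappa$.

*Proof:* The inequalities $y\le-\log(1-y)\le y/(1-y)$ at $y=2/r$ give $(r-2)/2\le T\le r/2$. Insert these into (9) and (10), and use $\rho^2+\rho^{-2}\le2/\rho^2$. The expansion follows from (10), since $T=(r-1)/2+O(1/r)$ and $\rho^2+\rho^{-2}=2+O(1/r^2)$. ∎

When $t$ is restricted to integers, a single difference determines the peak time.

*Proposition 2:* For the parameters in Table I and any $\kappa>1$, the smallest positive integer that maximizes $J$ over the positive integers is $\lceil\theta\rceil$, where

$$
\theta:=\frac{4\rho^2}{1-\rho^4}.
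$$

It is the only maximizer unless $\theta$ is an integer, in which case $\theta+1$ is the only other one.

*Proof:* By (8),

$$
J^2(t+1)-J^2(t)=t\rho^{2t-2}(1-\rho^4)(\theta-t),
$$

which has the sign of $\theta-t$. ∎

*Remark 2:* The lower bound in (9) requires real $t$. Indeed, $\theta=2/\sinh(2/T)<T$, so $\lceil\theta\rceil<T$ whenever $T$ exceeds a positive integer by a sufficiently small amount. For example, $\rho=2/5$ gives $T\approx1.09$, while the largest response over the positive integers occurs at $t=1$.

*Remark 3:* Proposition 1 implies the bounds of [1, Proposition 1] for large $\kappa$, except for the lower bound $t_{\max}\ge r/2$ stated there. That bound does not hold. The derivative of $J^2$ has the sign of

$$
\rho^2(t-1)(T+1-t)-t(t-T),
$$

which is negative for $t\ge T+1/2$. In addition, $-\log(1-y)>y/(1-y/2)$ at $y=2/r$ gives $T+1/2<r/2$. Thus $t_{\max}<r/2$. The lower bound $(r-2)/2$ that we prove is the one stated in [2, Proposition 2].

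## IV. Concluding remarks

On a strongly convex quadratic problem, the heavy-ball and Nesterov methods with constant parameters are cascades of two first-order recursions with gains at most $\rho$. The sharp transient bound is the triangle inequality applied along this cascade. For the rate-optimal parameters, both stages act as multiplication by $\rho$ on the eigenspace of the smallest eigenvalue of $Q$, and the bound is attained there. The $\sqrt\kappa$ scaling of the peak then follows from the shape of the function $t\rho^t$.
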